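# Matched Directed Transmission,

Claude

*Autonomous unpublished manuscript*

# An Asynchronous Linear Solver and the Best Convergence Rate on the Covers of a Network

**Abstract**

We determine the best exponential rate at which a block linear system can be solved by neighbor-to-neighbor communication, when the rate must hold uniformly on all finite covers of the network. These are the networks wired from copies of the same processors and links. The matrix may be any real square matrix. The link delays are positive integers and may differ in the two directions. The best rate $\gamma^*\in[0,\infty]$ is the feasibility threshold of a linear matrix inequality. No algorithm has a better uniform rate, even if it is nonlinear, is randomized and sends unbounded messages. Every positive rate below $\gamma^*$ is reached by a Directed Transmission Method whose matrix-valued transmission conditions are computed offline. This method sends as many numbers per step as block-Jacobi and never waits. It keeps its rate when the delays vary below their bounds, provided that the processors step at a common rate and the links deliver all messages in order. For a positive definite matrix, $\gamma^*>0$ exactly when the matrix can be torn, with a positive margin, into positive semidefinite pieces along the links.

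## 1. Introduction

When a sparse linear system $Ax=b$ is spread over many processors, communication delay limits the speed of every solver. Asynchronous iterations avoid waiting for slow links, but they have the reputation of converging slowly [3, 4].

Wei and Yang proposed the Directed Transmission Method (DTM) for symmetric positive definite (SPD) systems [1]. They tear the system into subgraphs and join the subgraphs by virtual transmission lines whose delays are those of the computer. Their paper leaves two questions. The impedances of the lines affect the speed, so how should they be chosen? DTM was slower than its synchronous version [2], so can this gap be closed?

Earlier work answers parts of these questions. For second order Richardson iteration, the parameters known to be safe under asynchrony exclude the optimal ones on ill-conditioned problems [5]. Rates under bounded delays are known for particular methods, including Jacobi, randomized Gauss–Seidel and gossip [6, 7, 8]. In the theory of Schwarz methods, optimal transmission conditions are known when the subdomain graph has no cycle [9, 10]. The construction for general graphs in [11] uses global communication. Robin and Ventcell parameters have been optimized for strips of many subdomains [12]. See [13] for a survey. We know of no earlier result that gives the best rate of all algorithms for a general block matrix on a network with cycles and directed delays.

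To ask for a best rate, one must first exclude a trivial answer. On one fixed network, the processors can collect all of $b$ and finish in a time equal to the diameter. We therefore ask for a rate which survives when the network is enlarged without changing what any processor sees locally. In other words, the rate must hold uniformly on all finite *covers* of the network. In this sense we answer both questions exactly.

- One linear matrix inequality defines a rate $\gamma^*$. For $0<\gamma<\gamma^*$, its solution gives transmission conditions with which DTM has error $O(e^{-\gamma t})$, on the given network and on every cover. The processors must step at a common rate and read all messages in order (Theorem 6.1).
- If $\gamma^*<\infty$, then at time $T$ no algorithm can guarantee, on all finite covers, a relative residual below $e^{-\gamma^*(T+\tau_{\max})}$. Here $\tau_{\max}$ is the largest delay (Theorem 6.2).

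Thus synchronization, memory, nonlinearity, randomness and longer messages cannot improve the uniform rate of a well-matched DTM. No symmetry or definiteness is assumed.

Several of our tools are borrowed. Covers are a classical source of lower bounds in distributed computing [14], and Ruozzi and Tatikonda used them to study convergence for linear systems [15]. Energy estimates for Robin conditions go back to Lions and Després [16, 17]. Their use on delayed links, with care not to duplicate packets, is familiar in teleoperation [18]. Matrix inequalities with one multiplier per link, and their exactness against noncommuting perturbations, come from control theory [19, 20]. The approximation of unitary matrices by permutations is due to Lubotzky and Shalom [21], and we include a short proof. The contribution here is that a solution of the inequality always yields a Schwarz method with square local problems, while its dual yields a matching lower bound for all algorithms.

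Section 2 introduces networks and covers, and Section 3 tears the system. Section 4 gives the matching inequality and Section 5 the algorithm. The theorems are stated in Section 6. Section 7 computes $\gamma^*$ in three cases, and Section 8 concludes. The main proofs are in the Appendix.

## 2. Network and Covers

Let $G$ be a finite connected simple graph with at least one link. We write $j\sim i$ for adjacent processors. Processor $i$ owns $x_i,b_i\in\mathbb R^{n_i}$ and the equations

(2.1) $$A_{ii}x_i+\sum_{j\sim i}A_{ij}x_j=b_i .$$

Time is counted in ticks. Each directed link $j\to i$ has a positive integer delay $\tau_{j\to i}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

A **twist** of size $N$ assigns an invertible $N\times N$ matrix $X_{j\to i}$ to each directed link, with $X_{i\to j}=X_{j\to i}^{-1}$. The twisted operator $A(X)$ acts on families $\xi=(\xi_i)$ of $n_i\times N$ matrices by

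(2.2) $$(A(X)\xi)_i=A_{ii}\xi_i+\sum_{j\sim i}A_{ij}\,\xi_j\,X_{j\to i}.$$

A twist $P$ made of permutation matrices defines a **finite cover** of $G$. Its processors are the pairs $(i,k)$ with $1\le k\le N$. Processor $(i,k)$ is linked to $(j,l)$ when $j\sim i$ and $P_{j\to i}e_k=e_l$. Each link has the same blocks and delays as the link of $G$ below it. The matrix of the cover is $\tilde A=A(P)$, and its right-hand side is arbitrary. The network $G$ is a cover of itself, and every component of a cover is a cover.

**Example 2.1**: The connected covers of a ring are the longer rings obtained by repeating it periodically. The only connected cover of a tree is the tree itself.

For a processor $v$ of a cover, let $B_T(v)$ be the set of processors from which a walk of total delay at most $T$ leads to $v$. An **algorithm with horizon $T$** gives each output $x_v$ as a measurable function of $(b_u)_{u\in B_T(v)}$ and of a shared random seed. These functions may depend on $v$ and on the whole cover in any way.

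This definition contains every method that runs for $T$ ticks over links with delays $\tau$. It contains Krylov and multilevel methods when their global communication passes through the links.

## 3. Wire Tearing and Ports

Write $A_{ij}=B_{ij}R_{ij}$, where $R_{ij}$ selects the $m_{ij}$ unknowns of processor $j$ that occur in the equations of processor $i$. We give processor $i$ a private copy $y_{ij}$ of $R_{ij}x_j$. Its **local state** is $s_i=(x_i,(y_{ij})_{j\sim i})$, and its local equation is

(3.1) $$A_{ii}x_i+\sum_{j\sim i}B_{ij}y_{ij}=b_i .$$

Let $\mathcal N_i$ be the space of solutions of (3.1) with $b_i=0$.

The **port space** of the link $\{i,j\}$ is $\mathbb R^{m_{ij}}\oplus\mathbb R^{m_{ji}}$, with the order of the summands fixed once. The two ends of the link see the port vectors

(3.2) $$C_{ij}s_i=(y_{ij},\,R_{ji}x_i),\qquad C_{ji}s_j=(R_{ij}x_j,\,y_{ji}).$$

System (2.1) is equivalent to (3.1) together with $C_{ij}s_i=C_{ji}s_j$ on every link.

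## 4. Matching Inequality

Let $\gamma\ge0$. We look for a symmetric positive semidefinite (PSD) matrix $Q_{j\to i}$ on the port space of each directed link. We require, for every $i$ and every nonzero $s\in\mathcal N_i$,

(4.1) $$\sum_{j\sim i}e^{2\gamma\tau_{i\to j}}\,(C_{ij}s)^TQ_{i\to j}(C_{ij}s)\;<\;\sum_{j\sim i}(C_{ij}s)^TQ_{j\to i}(C_{ij}s).$$

We call (4.1) the **matching inequality**. It says that a processor emits less energy than it receives, even after each outgoing wave is charged for its delay.

The set of $\gamma\ge 0$ for which (4.1) is feasible is downward closed and open in $[0,\infty)$. It therefore has the form $[0,\gamma^*)$ with $\gamma^*\in[0,\infty]$. This defines $\gamma^*=\gamma^*(A,\tau)$. For fixed $\gamma$ the inequality is linear in $Q$, so $\gamma^*$ can be approximated by semidefinite programming and bisection.

**Example 4.1**: Describe a scalar port by a potential $U$ and a current $I$ flowing from $j$ to $i$. A line of impedance $Z$ in [1] carries $U+ZI$ one way and $U-ZI$ the other. Take the two quadratic forms $(U\pm ZI)^2/4Z$. Their difference is $UI$, so at $\gamma=0$ the inequality says that each subgraph absorbs power.

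A general solution $Q$ has too large a rank to describe boundary conditions for (3.1). The next lemma removes the excess at no cost in $\gamma$.

**Lemma 4.1**: If $0\le\gamma<\gamma^*$, then (4.1) has a solution $Q_{j\to i}=W_{j\to i}^TW_{j\to i}$ with the following properties.

(a) On each link, the rows of $W_{j\to i}$ and $W_{i\to j}$ together form a square nonsingular matrix.

(b) For each $i$, the local system

(4.2) $$A_{ii}x_i+\sum_{j\sim i}B_{ij}y_{ij}=b_i,\qquad W_{j\to i}C_{ij}s_i=u_{j\to i}\quad(j\sim i)$$

is square and nonsingular.

Such a family $W$ is called **$\gamma$-matched**.

## 5. Matched DTM

The matrices $W_{j\to i}$ and $W_{i\to j}$ replace the rows $(1,Z)$ and $(1,-Z)$ of Example 4.1. Table 1 gives the algorithm. On a cover, every copy of processor $i$ runs the program of processor $i$.

**Table 1. Algorithm of matched DTM, at processor $i$**

1. Factorize (4.2). Set the registers $u_{j\to i}=0$.
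2. At each tick $t=0,1,2,\dots$:

   2.1 On each incoming link with an unread message, move the oldest unread message into $u_{j\to i}$. Leave the other registers unchanged.

   2.2 Solve (4.2) for $s_i(t)$.

   2.3 Send $w_{i\to j}(t)=W_{i\to j}C_{ij}s_i(t)$ to each neighbor $j$.

No processor waits, and messages carry no time stamp. By Lemma 4.1(a), the two directions of a link together carry $m_{ij}+m_{ji}$ numbers per tick, as in block-Jacobi. Step 2.1 never skips a message, and the proof uses this.

A **schedule bounded by $\tau$** is one in which each directed link $e$ delivers all its messages in order, each between $1$ and $\tau_e$ ticks after it is sent. The transit times are otherwise arbitrary.

## 6. Convergence theory

**Theorem 6.1** (Convergence): Let $0<\gamma<\gamma^*$ and let $W$ be $\gamma$-matched. Then every finite cover has a nonsingular matrix $\tilde A$. There is a constant $c$ such that, for every finite cover, every $b$ and every schedule bounded by $\tau$, the algorithm of Table 1 satisfies

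$$|x(t)-\tilde A^{-1}b|+|b-\tilde Ax(t)|\le c\,e^{-\gamma t}|b|\qquad(t\ge0).$$

Inequality (4.1) involves only the products $\gamma\tau_e$. Hence the same $W$ gives the rate $\gamma/\lambda$ for schedules bounded by $\lambda\tau$, where $\lambda$ is any positive integer. In particular it converges for all bounded delays with in-order delivery.

**Theorem 6.2** (Speed limit): Let $\gamma^*<\infty$, $T\ge0$ and $0\le\beta<e^{-\gamma^*(T+\tau_{\max})}$. There is a finite connected cover on which every algorithm with horizon $T$ has an input $b\ne0$ with

$$\mathbb E\,|b-\tilde Ax|^2>\beta^2|b|^2 .$$

Define the best guaranteed residual at time $T$ by

$$\mathrm{Res}(T)=\sup_{\text{finite connected covers}}\ \ \inf_{\text{algorithms with horizon }T}\ \ \sup_{b\ne0}\frac{(\mathbb E|b-\tilde Ax|^2)^{1/2}}{|b|}.$$

Matched DTM with transit times exactly $\tau$, stopped at tick $T$, has horizon $T$. So does the output $x=0$. The two theorems therefore give the following.

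**Corollary 6.3**: For every real block matrix $A$ and all positive integer delays,

$$\lim_{T\to\infty}-\frac1T\log \mathrm{Res}(T)=\gamma^*(A,\tau).$$

The two bounds are joined by a dual description of $\gamma^*$. Call a real twist **$\gamma$-admissible** if $\|X_e\|\le e^{\gamma\tau_e}$ on every directed link $e$.

**Theorem 6.4** (Duality): Let $\gamma\ge0$. Then (4.1) is infeasible if and only if $A(X)$ is singular for some $\gamma$-admissible twist $X$.

Finally we ask when the rate is positive. Call a symmetric matrix **tearable** if it equals $\varepsilon I+\sum_{\{i,j\}}A^{ij}$. Here $\varepsilon>0$, the sum is over the links, and each $A^{ij}$ is PSD and involves only the unknowns of $i$ and $j$. This is a vertex splitting with one subgraph per link.

**Theorem 6.5** (Tearing): If $(A+A^T)/2$ is tearable, then $\gamma^*>0$. If $A$ is SPD and $\gamma^*>0$, then $A$ is tearable.

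So for SPD systems, a semidefinite splitting of the kind assumed in [1] is needed by any algorithm that works uniformly on covers. With one unknown per processor, tearability is scaled diagonal dominance [22], whose relation to covers was found in [15].

The first statement also applies to $(\varepsilon I+\mathrm iH)x=b$, written as a real system, with $\varepsilon>0$ and $H$ real symmetric. This is the form of a Helmholtz problem with uniform absorption.

## 7. Examples

**Example 7.1** (Trees): Substituting $\xi_i=\eta_ig_i$ in (2.2) replaces $X_{j\to i}$ by $g_jX_{j\to i}g_i^{-1}$ and does not affect singularity. On a tree, all these matrices can be made equal to $I$. By Theorem 6.4, $\gamma^*=\infty$ for every nonsingular $A$. This agrees with the finite termination results of [9, 10].

**Example 7.2** (Rings with directed delays): Let $G$ be the ring $1,\dots,n$, with arbitrary blocks. Let $L_+$ be the total delay of $1\to2\to\dots\to n\to1$, and let $L_-$ be that of the reverse trip. Let $A[\lambda]$ be $A$ with $A_{1n}$ multiplied by $\lambda$ and $A_{n1}$ by $\lambda^{-1}$. Then, with $\inf\emptyset=\infty$,

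(7.1) $$\gamma^*=\inf\left\{\max\Big(\frac{\log|\lambda|}{L_+},\frac{-\log|\lambda|}{L_-}\Big):\ \lambda\in\mathbb C\setminus\{0\},\ \det A[\lambda]=0\right\}.$$

To see this, use the substitution of Example 7.1 to move a twist onto the link $n\to1$, where it becomes $h=X_{1\to2}\cdots X_{n\to1}$. Triangularizing $h$ shows that $A(X)$ is singular exactly when $\det A[\lambda]=0$ for an eigenvalue $\lambda$ of $h$. If $X$ is $\gamma$-admissible, then $e^{-\gamma L_-}\le|\lambda|\le e^{\gamma L_+}$.

Conversely, each $\lambda$ in this annulus is a product of complex numbers $\lambda_i$ with $e^{-\gamma\tau_{i+1\to i}}\le|\lambda_i|\le e^{\gamma\tau_{i\to i+1}}$. Their real $2\times2$ representations form an admissible twist for which $h$ has the eigenvalue $\lambda$. Theorem 6.4 now gives (7.1).

**Example 7.3** (Chebyshev rate with unequal delays): Let each processor have one unknown. Assume that $A$ is symmetric, $a_{ii}>0$, $a_{ij}\neq0$ on the links, and $\tau_{i\to j}=\tau_{j\to i}=\tau_{ij}$. Assume also that the matrix with entries $|a_{ij}|/a_{ii}$ for $j\sim i$ has spectral radius $\rho<1$. By the Perron–Frobenius theorem there are $\gamma_0>0$ and a positive vector $v$ with

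(7.2) $$a_{ii}v_i=\sum_{j\sim i}|a_{ij}|\cosh(\gamma_0\tau_{ij})\,v_j .$$

Put $\sigma_{ij}=-\operatorname{sign}a_{ij}$ and choose the waves

$$w_{i\to j}=\sqrt{\frac{|a_{ij}|v_iv_j}{4\sinh(\gamma_0\tau_{ij})}}\ \Big(\frac{x_i}{v_i}-\sigma_{ij}e^{-\gamma_0\tau_{ij}}\frac{x_j}{v_j}\Big).$$

Evaluate both waves of each link at processor $i$, with $y_{ij}$ in place of $x_j$. Expanding the squares and using (7.2) gives

$$\sum_{j\sim i}\big(w_{j\to i}^2-e^{2\gamma_0\tau_{ij}}w_{i\to j}^2\big)=-x_i\Big(a_{ii}x_i+\sum_{j\sim i}a_{ij}y_{ij}\Big).$$

This vanishes on $\mathcal N_i$. If the outgoing waves of a state in $\mathcal N_i$ vanish, then so do the incoming ones, and the state is zero. Thus (4.1) holds for every $\gamma<\gamma_0$, and $\gamma^*\ge\gamma_0$.

Equality holds if, at each $i$, none of the numbers $\ell_{ij}=|a_{ij}|v_j\sinh(\gamma_0\tau_{ij})$ exceeds the sum of the others. In that case fix a unit row vector $f\in\mathbb R^3$. Choose unit vectors $d_{ij}\perp f$ which close a polygon, so that $\sum_j\ell_{ij}d_{ij}=0$.

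For each link, let $O$ be orthogonal with $fO=f$ and $d_{ji}O=-d_{ij}$. Let $H$ be the hyperbolic rotation through $\gamma_0\tau_{ij}$ in the plane of $f$ and $d_{ij}$. Then $X_{j\to i}=\sigma_{ij}OH$ defines a $\gamma_0$-admissible twist, and in both directions of the link

$$fX_{j\to i}=\sigma_{ij}\big(\cosh(\gamma_0\tau_{ij})f+\sinh(\gamma_0\tau_{ij})d_{ij}\big).$$

By (7.2), $\xi_i=v_if$ is a null vector of $A(X)$. Hence $\gamma^*=\gamma_0$.

For unit delays, $e^{-\gamma_0}=\rho/(1+\sqrt{1-\rho^2})$. This is the factor of the Chebyshev method for the interval $[-\rho,\rho]$. Square-root acceleration by synchronous message passing was obtained for consensus in [23].

## 8. Conclusions

The best rate that holds uniformly on the covers of a network is the threshold of the matching inequality. DTM with matrix-valued transmission conditions reaches every smaller positive rate without waiting for messages. By this measure there is no gap between asynchronous and synchronous methods.

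The result has limits. The matrices $W$ come from a global offline computation and may be dense on each interface, although one computation serves all right-hand sides and all covers. The constant $c$ may grow as $\gamma\to\gamma^*$, and we do not claim that the endpoint is attained. The hard cover in Theorem 6.2 depends on $T$. Covers also unroll short cycles, so a narrower family of networks, such as planar meshes, may allow a better rate. Finding the exact rate for such families remains open here.

## Appendix. Proofs of the theorems

**Proof of Lemma 4.1:**

Take any solution of (4.1). Two PSD matrices can be diagonalized by one congruence. So on each link

$$Q_{j\to i}=S^T\operatorname{diag}(p_k)S,\qquad Q_{i\to j}=S^T\operatorname{diag}(q_k)S,$$

with $S$ nonsingular and $p_k,q_k\ge0$. Subtract $M=S^T\operatorname{diag}(\min(p_k,q_k))S$ from both matrices. They remain PSD. At processor $i$, the right side of (4.1) minus the left side increases by

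$$(e^{2\gamma\tau_{i\to j}}-1)(C_{ij}s)^TM(C_{ij}s)\ge0,$$

and similarly at $j$. Hence we may assume $p_kq_k=0$ for all $k$.

Let $S_k$ be row $k$ of $S$. Let $W_{j\to i}$ have the rows $\sqrt{p_k}S_k$ with $p_k>0$, and let $W_{i\to j}$ have the rows $\sqrt{q_k}S_k$ with $q_k>0$. All these rows are linearly independent. If $r_e$ is the number of rows of $W_e$, then

(A.1) $$r_{j\to i}+r_{i\to j}\le m_{ij}+m_{ji}.$$

A solution of (4.2) with zero data lies in $\mathcal N_i$ and makes the right side of (4.1) vanish. It must therefore be zero. So (4.2) has at least as many equations as unknowns:

(A.2) $$\sum_{j\sim i}r_{j\to i}\ge\sum_{j\sim i}m_{ij}.$$

Summing (A.1) over links and (A.2) over processors gives opposite inequalities between the same two numbers. Thus every instance of (A.1) and (A.2) is an equality. This proves (a) and (b). ∎

**Proof of Theorem 6.1:**

By compactness of the unit spheres of the spaces $\mathcal N_i$, there is $\theta\in(0,1)$ such that the left side of (4.1) is at most $\theta$ times the right side. The same $\theta$ serves all covers. The constants $c_1,c_2,c_3$ below depend only on $A,\tau,\gamma,W$.

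On a directed link $e$, let $a_e(t)$ be the arrival tick of the message sent at tick $t$, and let $\phi_e(t)$ be the tick at which it is read. Then $\phi_e(0)=a_e(0)$ and $\phi_e(t)=\max(a_e(t),\phi_e(t-1)+1)$. By induction, $\phi_e$ is strictly increasing and

(A.3) $$t<\phi_e(t)\le t+\tau_e .$$

Write $\Delta g(t)=g(t)-g(t-1)$, and put $w_e(-1)=0$. No message is skipped, so $\Delta u_e(\phi_e(t))=\Delta w_e(t)$, and $\Delta u_e$ vanishes at all other ticks. Define

$$D(T)=\sum_{t=0}^T\sum_e e^{2\gamma(t+\tau_e)}|\Delta w_e(t)|^2,\qquad F(T)=\sum_{t=1}^T\sum_e e^{2\gamma t}|\Delta u_e(t)|^2,$$

where the inner sums are over the directed links of the cover. By (A.3), $F(T)\le D(T)$.

For $t\ge1$, the increment of each local state solves the homogeneous local equation. Its incoming waves are the $\Delta u_e(t)$ and its outgoing waves are the $\Delta w_e(t)$. Apply (4.1), multiply by $e^{2\gamma t}$, and sum over processors and ticks. This gives $D(T)\le D(0)+\theta F(T)$.

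The registers are zero at tick $0$, so $D(0)\le c_1|b|^2$. Therefore

$$F(T)\le \frac{c_1}{1-\theta}|b|^2\quad\text{for all }T.$$

By Lemma 4.1(b), $|\Delta s(t)|\le c_2|\Delta u(t)|$. Summing a geometric series shows that $s(t)$ has a limit $s$, with $|s(t)-s|\le c_3e^{-\gamma t}|b|$.

Every message is read, so $u_e(t)$ and $w_e(t)$ have the same limit. Thus $C_{ij}s_i-C_{ji}s_j$ is annihilated by both $W_{j\to i}$ and $W_{i\to j}$. It vanishes by Lemma 4.1(a), and the limit solves $\tilde Ax=b$. Since $b$ is arbitrary, $\tilde A$ is nonsingular. The residual bound follows from $\|\tilde A\|\le\sum_{i,j}\|A_{ij}\|$, where the sum is over $G$. ∎

**Proof of Theorem 6.4:**

Suppose that $X$ is $\gamma$-admissible and $A(X)\xi=0$ with $\xi\ne0$. The columns of

$$S_i=\big(\xi_i,\ (R_{ij}\xi_jX_{j\to i})_{j\sim i}\big)$$

lie in $\mathcal N_i$, and (3.2) gives $C_{ij}S_i=C_{ji}S_jX_{j\to i}$. Hence for any PSD family $Q$,

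$$|Q_{j\to i}^{1/2}C_{ij}S_i|^2\le e^{2\gamma\tau_{j\to i}}|Q_{j\to i}^{1/2}C_{ji}S_j|^2 .$$

Sum this over all directed links. Summing (4.1) over all processors and columns would give the opposite strict inequality. So (4.1) is infeasible.

Conversely, suppose that (4.1) is infeasible. Let $\Phi_i(Q)$ be its right side minus its left side, viewed as a quadratic form on $\mathcal N_i$. The convex cone of all tuples $(\Phi_i(Q))_i$ misses the open convex cone of tuples of positive definite forms. By separation there are PSD operators $Y_i$ on $\mathcal N_i$, not all zero, such that

$$\sum_i\langle Y_i,\Phi_i(Q)\rangle\le0\quad\text{for every PSD family }Q.$$

Write $Y_i=S_iS_i^T$, where the columns of $S_i$ lie in $\mathcal N_i$. Add zero columns so that every $S_i$ has the same number $N$ of columns. Put $M_{ij}=C_{ij}S_i$. Taking $Q_{j\to i}=a^Ta$ for a row vector $a$, and all other $Q_e=0$, gives

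$$|aM_{ij}|\le e^{\gamma\tau_{j\to i}}|aM_{ji}|.$$

The same holds with $i$ and $j$ exchanged. So $aM_{ji}\mapsto aM_{ij}$ is a well-defined linear bijection between two subspaces of $\mathbb R^N$. Its norm is at most $e^{\gamma\tau_{j\to i}}$, and the norm of its inverse is at most $e^{\gamma\tau_{i\to j}}$.

Extend this map by an isometry between the orthogonal complements. Both bounds persist, because they are at least $1$. Doing this once for each link gives a $\gamma$-admissible twist with $M_{ij}=M_{ji}X_{j\to i}$.

Let $\xi_i$ be the $x_i$-part of $S_i$. By (3.2), the $y_{ij}$-part of $S_i$ is $R_{ij}\xi_jX_{j\to i}$. The homogeneous local equations now read $A(X)\xi=0$. If $\xi$ were zero, then every $S_i$ would be zero. Hence $A(X)$ is singular. ∎

To prove Theorem 6.2 we need some notation and four lemmas. For a walk $\alpha=(i_0,\dots,i_k)$ in $G$, put $o(\alpha)=i_0$ and

$$X_\alpha=X_{i_0\to i_1}\cdots X_{i_{k-1}\to i_k}.$$

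Walks of length zero are allowed, with $X_\alpha=I$. A **walk polynomial** $p$ assigns a real $n_{i_k}\times n_{i_0}$ matrix $p_\alpha$ to each of finitely many walks. It acts by

$$(p(X)\xi)_i=\sum_{\alpha\text{ ends at }i}p_\alpha\,\xi_{o(\alpha)}X_\alpha .$$

Let $\mathcal P_T$ be the finite-dimensional space of walk polynomials that use only walks of total delay at most $T$. Put $T'=T+\tau_{\max}$. For $p\in\mathcal P_T$, the residual

$$q_p(X)=I-A(X)p(X)$$

is given by a walk polynomial in $\mathcal P_{T'}$.

The first lemma adapts Bernstein's bound on the growth of a polynomial.

**Lemma A.1**: If $\gamma^*<\infty$, then every $p\in\mathcal P_T$ satisfies

$$\sup_{U}\|q_p(U)\|\ge e^{-\gamma^*T'},$$

where $U$ runs over the complex unitary twists.

**Proof:** Inequality (4.1) is infeasible at $\gamma^*$. Theorem 6.4 gives a $\gamma^*$-admissible $X$ with $A(X)$ singular. Then $q_p(X)$ has the eigenvalue $1$, so $\|q_p(X)\|\ge1$.

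For one direction of each link, take the polar decomposition $X_{j\to i}=Oe^{H}$, with $O$ orthogonal and $H$ symmetric. By admissibility, the eigenvalues of $H$ lie in $[-\gamma^*\tau_{i\to j},\gamma^*\tau_{j\to i}]$. For $z\in\mathbb C$ define the twist

$$X_{j\to i}(z)=Oe^{zH},\qquad X_{i\to j}(z)=e^{-zH}O^T .$$

It equals $X$ at $z=1$ and is unitary for $\operatorname{Re}z=0$. For $\operatorname{Re}z\ge0$ it satisfies $\|X_e(z)\|\le e^{\gamma^*\tau_e\operatorname{Re}z}$ on every directed link.

Every walk in $q_p$ has delay at most $T'$. Hence the entire function $e^{-\gamma^*T'z}q_p(X(z))$ is bounded on $\operatorname{Re}z\ge0$. By the Phragmén–Lindelöf principle, its norm at $z=1$ is at most its supremum on the imaginary axis. ∎

**Lemma A.2** (cf. [21]): For every walk polynomial $q$ and every unitary twist $U$, we have $\|q(U)\|\le\sup_P\|q(P)\|$, where $P$ runs over the permutation twists.

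**Proof:** Let $U$ have size $N$. Choose points $z_1,z_2,\dots$ on the unit sphere of $\mathbb C^N$ whose empirical measures converge weakly to the uniform measure. Let $Z$ be the $N\times K$ matrix with columns $\sqrt{N/K}\,z_k$, $k\le K$. Then $ZZ^*\to I$ as $K\to\infty$.

For each directed link $e$, the empirical measures of the points $U_ez_k$ have the same limit. The sphere is compact, so the quadratic Wasserstein distance between the two empirical measures tends to zero. By Birkhoff's theorem, an optimal coupling is given by a permutation. Thus there are $K\times K$ permutation matrices $P_e$ with

$$|U_eZ-ZP_e|\to0 .$$

Choose $P_e$ in this way for one direction of each link, and use its inverse for the other. The estimate then holds in both directions, because $|U_e^{-1}Z-ZP_e^{-1}|=|ZP_e-U_eZ|$.

By telescoping, $|U_\alpha Z-ZP_\alpha|\to0$ for each walk $\alpha$. So for every fixed $\xi$,

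$$q(P)(\xi Z)=(q(U)\xi)Z+o(1).$$

Also $|\xi Z|\to|\xi|$ and $|(q(U)\xi)Z|\to|q(U)\xi|$. The real operator $q(P)$ has the same norm over $\mathbb R$ and over $\mathbb C$, so the lemma follows. ∎

On a cover, call a real matrix $L$ **$T$-local** if its block $L_{vu}$ vanishes whenever $u\notin B_T(v)$. Let $\delta_T$ be the infimum of $\|I-\tilde AL\|$ over all such matrices.

**Lemma A.3**: If $\gamma^*<\infty$ and $0\le\beta<e^{-\gamma^*T'}$, then some finite connected cover has $\delta_T>\beta$.

**Proof:** Fix $\beta'$ with $\beta<\beta'<e^{-\gamma^*T'}$. For each permutation twist $P$, put

$$\mathcal K(P)=\{p\in\mathcal P_T:\|q_p(P)\|\le\beta'\},\qquad \mathcal Z(P)=\{p\in\mathcal P_T:A(P)p(P)=0\}.$$

Taking a direct sum of twists intersects the corresponding sets. By Lemmas A.1 and A.2, the closed sets $\mathcal K(P)$ have empty intersection.

Choose $P_0$ for which the subspace $\mathcal Z(P_0)$ has least dimension. Then $\mathcal Z(P_0)\subseteq\mathcal Z(P)$ for all $P$. So each $\mathcal K(P)$ descends to a closed subset of $\mathcal P_T/\mathcal Z(P_0)$, and there $\mathcal K(P_0)$ is compact. Hence finitely many of these sets already have empty intersection. The direct sum of their twists is a single twist $P$ with

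(A.4) $$\|q_p(P)\|>\beta'\quad\text{for all }p\in\mathcal P_T .$$

Let $\Gamma$ be the finite group generated by the matrices $P_e$. Let $\hat P_e$ be the image of $P_e$ in the left regular representation of $\Gamma$. Every finite-dimensional unitary representation of $\Gamma$ is contained in a multiple of the regular one. So (A.4) also holds for $\hat P$.

The cover defined by $\hat P$ has the processors $(i,g)$ with $g\in\Gamma$. The lift of a walk $\alpha$ that ends at $(i,g)$ starts at $(o(\alpha),P_\alpha g)$. Right multiplication by $\Gamma$ preserves $\tilde A$ and all delays.

Let $L$ be $T$-local, and let $\bar L$ be its average under these symmetries. Then $\bar L$ is $T$-local and $\|I-\tilde A\bar L\|\le\|I-\tilde AL\|$. The block of $\bar L$ from $(j,hg)$ to $(i,g)$ does not depend on $g$. It vanishes unless $h=P_\alpha$ for some walk $\alpha$ from $j$ to $i$ of delay at most $T$. Choosing one such walk for each triple $(i,j,h)$ gives $\bar L=p(\hat P)$ with $p\in\mathcal P_T$.

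By (A.4), this cover has $\delta_T\ge\beta'$. The value of $\delta_T$ on a cover is the maximum of its values on the components, so some component has $\delta_T>\beta$. ∎

**Lemma A.4**: Suppose that, on a finite cover, an algorithm with horizon $T$ satisfies $\mathbb E|b-\tilde Ax|^2\le\beta^2|b|^2$ for all $b\neq0$, where $0\le\beta<1$. Then $\delta_T\le\beta$.

**Proof:** The matrix $\tilde A$ is nonsingular, since a nonzero $b$ orthogonal to its range would violate the assumption.

Let $\Theta$ be PSD with trace $1$. Let $b$ be a centered Gaussian vector with covariance $\Theta$, independent of the seed. Then $b\ne0$ almost surely, so $\mathbb E|b-\tilde Ax|^2\le\beta^2$. In particular $x$ is square integrable.

Project each coordinate of $x$ orthogonally, in $L^2$, onto the span of the coordinates of $b$. Call the result $\hat x$. Then $b-\tilde A\hat x$ is the projection of $b-\tilde Ax$, so $\mathbb E|b-\tilde A\hat x|^2\le\beta^2$.

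Fix a processor $v$, and let $b_B$ be the restriction of $b$ to $B_T(v)$. Gaussian regression gives $b=Mb_B+b'$, where $b'$ is centered and independent of the pair formed by $b_B$ and the seed. The coordinates of $b'$ are orthogonal to those of $b_B$ and of $x_v$. Hence $\hat x_v$ is a linear function of $b_B$.

Thus $\hat x=Lb$ for a $T$-local $L$, which may depend on $\Theta$. We have proved

$$\max_\Theta\ \inf_L\ \operatorname{tr}\big((I-\tilde AL)\,\Theta\,(I-\tilde AL)^T\big)\le\beta^2 .$$

The trace is continuous, linear in $\Theta$ and convex in $L$. The matrices $\Theta$ form a compact convex set, and the matrices $L$ form a linear space. Under these conditions Sion's minimax theorem [24] allows the maximum and the infimum to be exchanged. For fixed $L$ the maximum over $\Theta$ is $\|I-\tilde AL\|^2$. Hence $\delta_T\le\beta$. ∎

**Proof of Theorem 6.2:**

Take the cover of Lemma A.3. Since $\beta<1$ and $\delta_T>\beta$, Lemma A.4 shows that no algorithm with horizon $T$ achieves the bound $\beta$ for all $b\neq0$. ∎

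**Proof of Theorem 6.5:**

The $0$-admissible twists are the orthogonal ones. By Theorem 6.4, $\gamma^*>0$ if and only if $A(X)$ is nonsingular for every orthogonal twist $X$. For such twists, the adjoint of $A(X)$ is $A^T(X)$.

Suppose that $(A+A^T)/2=\varepsilon I+\sum A^{ij}$ is a tearing. Let $\Xi_{ij}$ be $\xi_i$ stacked on $\xi_jX_{j\to i}$. Then

$$\langle\xi,A(X)\xi\rangle=\varepsilon|\xi|^2+\sum_{\{i,j\}}\operatorname{tr}(\Xi_{ij}^TA^{ij}\Xi_{ij})\ge\varepsilon|\xi|^2 .$$

So $A(X)$ is nonsingular, and $\gamma^*>0$.

Now let $A$ be SPD with $\gamma^*>0$, and let $X$ be an orthogonal twist. The matrices $X_e\oplus X_e$ have determinant $1$. So $X\oplus X$ is joined to the identity twist by a path of orthogonal twists. Along this path the twisted operator is symmetric and nonsingular, and at the identity it is positive definite. Therefore $A(X)$ is positive definite.

Consider the space of symmetric matrices with the block pattern of $G$, and in it the convex cone of all sums $\sum A^{ij}$ with PSD terms. If $A$ is not tearable, it is not an interior point of this cone. Separation then gives a nonzero $Y$ in this space with $\langle Y,A\rangle\le0$ and

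$$\begin{pmatrix}Y_{ii}&Y_{ij}\\Y_{ji}&Y_{jj}\end{pmatrix}\succeq0\quad\text{on every link.}$$

Take $N=2\max_in_i$ and write $Y_{ii}=\xi_i\xi_i^T$, where $\xi_i$ has $N$ columns. Then $\xi\ne0$, because $Y\neq0$.

On each link, write the displayed matrix as the Gram matrix of the rows of two matrices $\eta_i,\eta_j$ with $N$ columns. Since $\eta_i\eta_i^T=\xi_i\xi_i^T$, we have $\eta_i=\xi_iO$ for an orthogonal $O$. Likewise $\eta_j=\xi_jO'$. Put $X_{j\to i}=O'O^T$. Then $Y_{ij}=\xi_i(\xi_jX_{j\to i})^T$, and so

$$\langle\xi,A(X)\xi\rangle=\langle Y,A\rangle\le0 .$$

This contradicts the positive definiteness of $A(X)$. Hence $A$ is tearable. ∎
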